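# The Price of Predicting Beyond the Horizon: Sharp Limits of Distribution-Free Inference for Discounted Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

How short can a prediction interval for an infinite-horizon return be, if it must be valid without trusting any model and only $N$ trajectories of length $T$ are observed? We study this question for bounded rewards, when all future state distributions are at most $C$ times the logged initial distribution.

We first give an interval with finite-sample coverage for any fitted value function, both on-policy and, with known policies, off-policy. For stationary on-policy data on a compact state space, with an atomless state law and a transition density, we then identify the optimal large-sample length for every $T$ and every discount factor. It is the length that would be needed if the Markov property were dropped.

Finally, consider any nondegenerate environment with atomless transitions and a Doeblin condition, started from the target policy's stationary law. We prove that the optimal expected length is
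$$(2+o(1))\,\mathrm{ES}(\alpha/C)\,\frac{\sigma H}{\sqrt m},\qquad m=\min\Big\{T,\frac{\log N}{D}\Big\}.$$
Here $H$ is the effective horizon, $\sigma^2$ is the noise variance of the environment, $D$ is the Kullback–Leibler rate between the policies, and $\mathrm{ES}$ is the Gaussian expected shortfall. The formula requires $1\ll m\ll H$, a growth condition on $N$ relative to $T$, and a restriction on $(\alpha,C)$ that holds whenever $C=1$ and $\alpha<1/2$.

## 1 Introduction

**Motivation.** A prediction interval for the return tells a practitioner what may happen to one patient or user under a policy. With discount factor $\gamma$, the return accumulates over about $H=1/(1-\gamma)$ steps, and the available records are often much shorter.

Gan et al. [1] address this problem by completing $k$ observed rewards with a draw from a learned return distribution and then applying conformal calibration. Their asymptotic coverage bound loses a weight-estimation term and a term of order $(\gamma^k\,\mathbb E\bar W_1)^{1/2}$, where $\bar W_1$ is the Wasserstein error of the model. When $T\ll H$ we have $\gamma^k\approx1$, so validity rests on the model. Padding the truncated return by its largest possible tail avoids the model, but costs length of order $H$. If a mixing environment were known, length of order $\sqrt H$ would suffice. We determine where the distribution-free optimum lies between these two scales.

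**Challenges.**

- **Unverifiable Bellman Equations.** In a continuous state space no state is seen twice. Temporal-difference errors can look like fresh noise for $T$ steps and still share a persistent bias.
- **Overlapping Windows.** A stationary counterexample must reproduce the observed law on every sliding window. Coupling disjoint blocks is not enough.
- **Policy Shift.** The environment does not choose the actions. Any hidden dependence must act under the target policy and stay invisible under the behavior policy.

**Contributions.**

1. *Finite-Sample Coverage.* Under bounded rewards and the domination condition (1), our interval is valid with no model-error or weight-error term (Theorem 1).
2. *Exact Characterization.* For stationary on-policy data satisfying Condition 1, the optimal large-sample length equals that of a robust problem over all stationary processes with the observed window law (Theorem 2).
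3. *Sharp Lengths.* At every environment satisfying Condition 2, we find the optimal length, including its constant, in the asymptotic regime described in the abstract. On-policy with $C=1$ and 90% coverage, we also determine it within 7% when $T$ is proportional to $H$ (Theorems 3 and 4).
4. *Necessity of the Model Term.* In the regime of the sharp formula, any method that reports intervals of oracle order has worst-case coverage tending to zero (Corollary 1).

### 1.1 Related Work

**Inference for Return Distributions.** The closest work is [1]. Earlier conformal methods treat bandits or finite horizons [2, 3]. Off-policy bounds for the variance and distribution function use complete episodes [4, 5], and [5] proves a minimax lower bound for estimating the latter. Tabular methods such as [6] rely on repeated visits to each state.

**Hardness Results.** The Bellman error is not learnable from aliased states [7, §11.6], and latent states hidden in a large state space underlie lower bounds for value estimation [8, 9]. Lemma 3 adapts this idea, together with Barber's sample–resample argument [10], to stationary controlled processes. The threshold $\log N\approx kD$ is that of Chatterjee and Diaconis for importance sampling [11]. We show that, in our model, it constrains every valid procedure.

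**Risk Aggregation.** Convex bounds for sums with unknown dependence are classical [12], as is the link between worst-case quantiles and expected shortfall [13]. Those results prescribe separate marginals, whereas we must prescribe overlapping ones. Our algorithm combines the convex bound with the variational formula for expected shortfall [14], the randomized Markov inequality [15], and the doubly robust control variate [16]. Most of the work lies in proving that nothing does better.

## 2 Problem Formulation

**Data and Setup.** The state space $\mathcal S$ is standard Borel, the action set is finite, and rewards lie in $[0,1]$. An environment $M=(P,P_0,\nu)$ consists of a kernel $P(dr,ds'\mid s,a)$ and two initial laws.

We observe $N$ independent trajectories of $T$ transitions, started from $P_0$ and generated by a behavior policy $\pi_b$. An independent test trajectory starts at $S_{\rm test}\sim\nu$, follows a target policy $\pi$, and has return $G=\sum_{t\ge0}\gamma^tR_t$. We consider two settings.

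1. **On-Policy Setting.** The policy is absorbed into the kernel and need not be known. Formally, there is a single action.
2. **Off-Policy Setting.** Both policies are known, $\pi_b>0$, and $\rho=\pi/\pi_b$ is bounded.

**Objective.** Some condition must prevent the process from entering unseen states after time $T$. Let $P_\pi$ be the state kernel under $\pi$. For a given $C\ge1$, let $\mathcal M_C$ be the class of all environments with
$$\nu P_\pi^t\le C P_0\qquad\text{for all }t\ge0.\tag{1}$$
For $C=1$ this says that $\nu=P_0$ is stationary under $\pi$. The class imposes no mixing, smoothness or realizability.

A procedure maps the data, $S_{\rm test}$ and independent randomness to a closed, possibly empty interval $\hat I$. It is *valid* if $\Pr(G\in\hat I)\ge1-\alpha$ throughout $\mathcal M_C$. We fix $\alpha\in(0,1/2)$ and study
$$L^*(M)=\inf_{\hat I\text{ valid}}\mathbb E_M|\hat I|.$$
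The infimum allows procedures tailored to $M$. A lower bound on $L^*(M)$ therefore applies even to a method supplied with the true return distribution of $M$.

**Notation.** Let $\phi$ be the standard normal density and $z_p$ its upper $p$-quantile. Put $\mathrm{ES}(p)=\phi(z_p)/p$.

## 3 Shortfall Calibration Beyond the Horizon

### 3.1 Block Scores

Let $\hat Q$ be any bounded estimate of the action-value function $Q^\pi$, fitted on separate data and treated as fixed. Define
$$\hat v(s)=\sum_a\pi(a\mid s)\hat Q(s,a),\qquad \delta_t=R_t+\gamma\hat v(S_{t+1})-\hat Q(S_t,A_t),$$
$$b=\sup_{r,s,a,s'}|r+\gamma\hat v(s')-\hat Q(s,a)|,\qquad b'=\sup_{s,a}|\hat Q(s,a)-\hat v(s)|.$$
The score of a block of $k$ steps is $V=|\sum_{t<k}\gamma^t\delta_t|\in[0,bk]$. On-policy, $b'=0$, and $V$ is the pseudo-return residual of [1] with the sampled tail replaced by its mean.

### 3.2 Randomized Shortfall Calibration

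> **Algorithm 1:** *Shortfall calibration*
>
> **Input:** $\alpha$, $C$, $\hat Q$, a block length $k\le T$, and a weight cap $K\ge1$.
>
> 1. From the first $k$ steps of trajectory $i$, compute $V_i$ and $\omega_i=\min\{K,\prod_{t<k}\rho(A_{it}\mid S_{it})\}$.
> 2. Set $\hat F(y)=N^{-1}\sum_i\omega_i1\{V_i\le y\}$ and $\eta=(kK/N)^{1/4}$.
> 3. For $x\in[0,bk]$, set
> $$\hat\lambda(x)=\frac{1+4\eta}{\alpha}\Big[C\int_x^{bk}(1-\hat F(y))_+\,dy+Cb\eta\sqrt k+(1-\gamma^k)b'\sqrt H\Big].$$
> 4. Let $\hat x$ be the smallest minimizer of $x+\hat\lambda(x)/2$, and draw $U\sim{\rm Unif}[0,1]$.
>
> **Result:** $\hat I=\hat v(S_{\rm test})\pm\{\hat x+U\hat\lambda(\hat x)\}/(1-\gamma^k)$.

**Why Not a Quantile.** After scaling, the prediction error is essentially a weighted average of block residuals whose dependence is unobserved. Bounds on $\mathbb E(V-x)_+$ survive such averaging, while quantile bounds do not.

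**Why Randomize.** For $C=1$ and $\alpha=0.1$, the analogous rule with $U=1$ has Gaussian constant $\mathrm{ES}(\alpha/2)=2.06$. Randomization lowers it to $\mathrm{ES}(\alpha)=1.75$.

## 4 Theoretical Results

**Theorem 1 (Finite-Sample Coverage Guarantee).** *In both settings, Algorithm 1 is valid over $\mathcal M_C$ for every $\gamma$, $N$, $k$, $K$ and bounded $\hat Q$.*

We next ask what any valid procedure can achieve. The first answer holds for fixed $\gamma$ and $T$.

**Condition 1.** The setting is on-policy, $C=1$, and $\mathcal S$ is a compact metric space. The environment $M\in\mathcal M_1$ has an atomless initial law $P_0$, and its state kernel has a density with respect to $P_0$.

Let $\mathcal Q$ be the set of all stationary laws of $(S_t,R_t)_{t\ge0}$, Markov or not, under which $(S_0,R_0,\dots,S_T)$ has the same law as under $M$. Consider randomized intervals $I(S_0)$ that use no data and cover $G$ with probability at least $1-\alpha$ under every law in $\mathcal Q$. Let $L^\sharp(M)$ be the infimum of their expected lengths.

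**Theorem 2 (Exact Characterization).** *Assume Condition 1 and fix $\gamma$ and $T$. Then $L^*(M)\ge L^\sharp(M)$ for every $N$, and $L^*(M)\to L^\sharp(M)$ as $N\to\infty$.*

The law of one transition identifies the return distribution of a Markov process. Theorem 2 shows that a distribution-free method gains nothing from this fact.

To obtain explicit lengths, we fix $M$ and the policies and let $\gamma$, $T$ and $N$ vary.

**Condition 2.**

- (i) For some $\beta\in(0,1)$ and some probability measure $\kappa$, we have $P(S'\in\cdot\mid s,a)\ge\beta\kappa$ for all $s,a$.
- (ii) Each law $P(S'\in\cdot\mid s,a)$ is atomless.
- (iii) $P_0=\nu=\mu$, the stationary law under $\pi$.
- (iv) The variance $\sigma^2$ defined below is positive.

Let $\bar r$ be the stationary mean reward under $\pi$, and define
$$q(s,a)=\sum_{t\ge0}\big(\mathbb E_\pi[R_t\mid S_0=s,A_0=a]-\bar r\big),\qquad h(s)=\sum_a\pi(a\mid s)q(s,a).$$
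The variable $\zeta=R-\bar r+h(S')-q(S,A)$ has mean zero given $(S,A)$. With expectations under $\mu$ and $\pi$, set
$$\sigma^2=\mathbb E\zeta^2,\qquad D=\mathbb E\log\rho,\qquad \Sigma_m^2=\frac{\sigma^2}{1-\gamma^2}\cdot\frac{1+\gamma^m}{1-\gamma^m}.$$
As $H\to\infty$ we have $\Sigma_m^2\sim\sigma^2\frac H2\coth\frac m{2H}$. In particular, $\Sigma_m\sim\sigma H/\sqrt m$ when $m=o(H)$.

Write $z=z_{\alpha/C}$ and $e=\mathrm{ES}(\alpha/C)$. Our sharp lower bounds use
$$\alpha\Big(2+\frac z{e-z}\Big)\le1.\tag{2}$$
This always holds for $C=1$. It also holds, for example, when $\alpha=0.1$ and $C\le10$.

Call a sequence of models *accurate* if $\hat Q-Q^\pi=c+\chi$, where $c$ is a constant with $|c|=o(H/\sqrt k)$ and $\|\chi\|_\infty\to0$. On-policy we require only $\|\chi\|_\infty=O(1)$, so the constant function $\bar rH$ qualifies.

**Theorem 3 (On-Policy Optimal Length).** *Assume Condition 2. Let $H,T\to\infty$ with $T/H\to\tau\in[0,\infty)$ and $N/T\to\infty$. Then*
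$$2z_{\alpha/2}\le\liminf\frac{L^*(M)}{\Sigma_T}\le\limsup\frac{L^*(M)}{\Sigma_T}\le2\,\mathrm{ES}(\alpha/C).$$
*If $\tau=0$ and (2) holds, then*
$$L^*(M)=(2+o(1))\,\mathrm{ES}(\alpha/C)\,\frac{\sigma H}{\sqrt T}.$$
*Algorithm 1 achieves the upper bound with any accurate model, $k=T$ and $K=1$.*

No number of additional trajectories removes this price. Off-policy, the sample size imposes a second limit on the usable trajectory length.

**Theorem 4 (Off-Policy Optimal Length).** *Assume Condition 2, inequality (2) and $D>0$. Put $m=\min\{T,(\log N)/D\}$. If $m\to\infty$, $m/H\to0$ and $\log T=o(\log N)$, then*
$$L^*(M)=(2+o(1))\,\mathrm{ES}(\alpha/C)\,\frac{\sigma H}{\sqrt m}.$$
*Algorithm 1 attains this with any accurate model, $k=\lfloor m-m^{7/8}\rfloor$ and $K=N/k^2$.*

The randomness of the actions does not enter $\sigma^2$, because their law is known. The theorem also gives an asymptotically optimal block length for our procedure; the corresponding choice is left open in [1].

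**Corollary 1 (Short Intervals Lose All Coverage).** *Consider the regime of Theorem 3 with $\tau=0$ and $m=T$, or that of Theorem 4. If a sequence of procedures has $|\hat I|=o_P(H/\sqrt m)$ under $M$, then its worst-case coverage over $\mathcal M_1$ tends to zero.*

**Remark.** Corollary 1 covers every method with length $O_P(\sqrt H)$ at $M$. This includes pseudo-return calibration with fixed $k$ and the return distribution of $M$ as its model. The model term in the guarantee of [1] therefore cannot be dropped, even on-policy with exact weights.

## 5 Examples

The following numbers evaluate the limiting formulas. They are not simulations.

**Example 1: short trajectories.** On-policy, the normal interval based on full knowledge of $M$ has length asymptotic to $2z_{\alpha/2}\sigma\sqrt{H/2}$. For $C=1$ and $\alpha=0.1$, Theorem 3 bounds the ratio of $L^*(M)$ to this length as follows.

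| $T/H$ | 0.01 | 0.1 | 0.3 | 1 | 3 |
|---|---|---|---|---|---|
| Lower bound | 14.1 | 4.47 | 2.59 | 1.47 | 1.05 |
| Upper bound | 15.1 | 4.77 | 2.77 | 1.57 | 1.12 |

**Example 2: policy shift.** For $\pi=(0.8,0.2)$ and $\pi_b=(0.5,0.5)$, we have $D\approx0.193$. With $N=10^6$, the usable length $(\log N)/D$ is about 72 steps. In this branch of Theorem 4, halving the interval requires raising $N$ to the fourth power.

## 6 Conclusion

Under bounded rewards and (1), infinite-horizon returns admit distribution-free prediction intervals with finite-sample coverage. At the environments of Condition 2 and in the regime $1\ll m\ll H$, these intervals must exceed the oracle length by a factor of order $\sqrt{H/m}$, and shortfall calibration attains the optimal constant.

The exact constant for $0<\tau<\infty$ remains open. Our lower bounds are proved at stationary starts, and they concern validity over all of $\mathcal M_C$. Shorter intervals may be possible over smaller classes, such as those with a known mixing rate or with restrictions on the states that $\pi_b$ visits after time zero.

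## A Preliminaries

**Lemma 1.** *Under Condition 2(i), the functions $q,h,\zeta$ are bounded, and $\|Q^\pi-\bar rH-q\|_\infty\to0$ as $H\to\infty$. Let $f_t$ be a fixed function of the $t$-th transition under $\pi$, with stationary mean $\bar f$ and bounded conditional second moment given $S_t$. From any initial law and for any constants $|a_t|\le1$,*
$$\mathbb E\Big(\sum_{t<n}a_t(f_t-\bar f)\Big)^2=O(n).$$

*Proof.* Doeblin's condition gives $\|P_\pi^t(s,\cdot)-\mu\|_{\rm TV}\le(1-\beta)^t$. The first claims follow by summation and dominated convergence. For the last, split $f_t-\bar f$ into a martingale difference and $\tilde f(S_t)=\mathbb E[f_t\mid S_t]-\bar f$. Then use $|\mathbb E\tilde f(S_t)\tilde f(S_{t+i})|=O((1-\beta)^i)$. ∎

The next lemma is Hall's form of the Skorokhod embedding (see [17]), applied to outcomes $o=(r,s')$. Fix $(s,a)$ and write $P$ for $P(\cdot\mid s,a)$. Draw a pair $(o_-,o_+)$ from the probability measure
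$$1\{\zeta(o_-)<0<\zeta(o_+)\}\frac{\zeta(o_+)-\zeta(o_-)}{\int\zeta_+\,dP}P(do_-)P(do_+)+1\{\zeta(o_-)=0\}P(do_-)\delta_{o_-}(do_+).$$
The first term is omitted if $\zeta=0$ almost surely. Follow a continuous path $B$ from its current time until its increment equals $\zeta(o_-)$ or $\zeta(o_+)$, and output the corresponding outcome.

**Lemma 2.** *If $B$ is an independent Brownian motion, the output has law $P$. The elapsed time has mean $\int\zeta^2dP$ and second moment $O(\|\zeta\|_\infty^4)$. For any fixed path that reaches one of the two levels, the law of the output is absolutely continuous with respect to $P$.*

*Proof.* The upper level is reached first with probability $-\zeta(o_-)/\{\zeta(o_+)-\zeta(o_-)\}$. Integrating out $o_-$ and using $\int\zeta\,dP=0$ recovers $P$ on $\{\zeta>0\}$. The negative part is symmetric, and the zero part is immediate. The moment claims follow from Wald's identity and comparison with the exit time from $[-\|\zeta\|_\infty,\|\zeta\|_\infty]$. Finally, both candidates have laws absolutely continuous with respect to $P$. ∎

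A *process with memory* first draws a hidden seed and $S_0$. After each action it draws $(R_t,S_{t+1})$, and possibly auxiliary variables, by a rule that may depend on the seed and the entire past. We call it *diffuse* if every new state has an atomless law given the seed and the past.

**Lemma 3 (Hiding Memory).** *Take a diffuse process and a function $f\in[0,C]$ of its seed with $\mathbb Ef=1$. Perform $N+1$ independent runs. Each first follows $\pi$ for its own number $u$ of steps, uniform on $\{0,\dots,\Lambda-1\}$.*

- *In $N$ runs, record the next $T$ transitions under $\pi_b$ as data.*
- *In the last run, reweight the law of the seed by $f$, continue with $\pi$, and set $S_{\rm test}=S_u$ and $G=\sum_t\gamma^tR_{u+t}$.*

*If a procedure has coverage at least $c_*$ throughout $\mathcal M_C$, then for every $\delta>0$,*
$$\liminf_{\Lambda\to\infty}\Pr\{{\rm dist}(G,\hat I)\le\delta\}\ge c_*.$$

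*Proof.* Grow $n$ independent trees, each with its own seed. The nodes are the action strings of length less than $\Lambda$. Generate the children of each node conditionally independently, using the rule of the process. By diffuseness, all states in the forest are almost surely distinct.

The forest therefore defines a deterministic Markov kernel. An action leads to the corresponding child and pays the recorded reward. A leaf leads to its own root and pays zero. States outside the forest are absorbing with reward zero.

Give each node of tree $i$ mass $1/\Lambda$ times the probability that $\pi$ reaches it from the root. The resulting law $d_i$ is invariant under $\pi$. Let $f_i$ be the value of $f$ on tree $i$. Since $C\ge1$, we can choose $f_i'\in[0,C]$ with
$$\sum_i f_i'=n,\qquad \sum_i|f_i'-f_i|=\Big|\sum_i f_i-n\Big|.$$
With initial laws $P_0'=n^{-1}\sum_id_i$ and $\nu'=n^{-1}\sum_if_i'd_i$, the environment belongs to $\mathcal M_C$. Its coverage is thus at least $c_*$.

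Average over the forest and let $n\to\infty$. The cost of replacing $f_i'$ by $f_i$ vanishes by the law of large numbers. So does the probability that two trajectories use the same tree. Trajectories in distinct trees are independent runs of the stated kind until they leave a leaf.

Choose $n_\delta$ with $\gamma^{n_\delta}H\le\delta$. Except with probability $(NT+n_\delta)/\Lambda$, the leaves affect no data and change $G$ by at most $\delta$. ∎

**Lemma 4 (Least Favorable Law).** *Assume (2), let $Z\sim N(0,1)$, and put $f_0=\alpha/\{2(e-z)\}$. There are a randomized function $X^\circ$ of $Z$ with $\mathbb E[Z\mid X^\circ]=X^\circ$, and a function $f\in[0,C]$ with $\mathbb Ef(X^\circ)=1$, having the following property. If $Y$ has the law of $X^\circ$ reweighted by $f$, then $Y$ has a bounded density, and every interval $I$ satisfies*
$$\Pr(Y\in I)\le1-\alpha+f_0(|I|-2e).\tag{3}$$

*Proof.* Given $Z>z$, the excess $Z-z$ has a decreasing density and mean $e-z$. By Khintchine's theorem [18], it can be written as $U'V'$, with $U'$ uniform on $[0,1]$ and independent of $V'$. Hence $\mathbb EV'=2(e-z)$.

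Set $X^\circ=z+2(e-z)U'$ on $\{Z>z\}$. Define it symmetrically on $\{Z<-z\}$, and put $X^\circ=Z$ otherwise. Then $\mathbb E[Z\mid X^\circ]=X^\circ$.

Take $f=C$ outside $[-z,z]$. The reweighted density then equals $f_0$ on $z<|x|<2e-z$, with total mass $2\alpha$.

The density of the excess is at most $e$, so its mean satisfies $e-z\ge1/(2e)$. Therefore $f_0\le\alpha e=C\phi(z)$. On $[-z,z]$, the functions $f_0\le C\phi$ have masses $\alpha z/(e-z)$ and $C-2\alpha$. (For $C=1$, this proves (2).) By (2), some convex combination of them has mass $1-2\alpha$. Choose $f$ on $[-z,z]$ to produce that density.

The density of $Y$ is now at least $f_0$ on $[-e,e]$ and at most $f_0$ elsewhere. Moreover, $\Pr(|Y|>e)=\alpha$. Integrating the density minus $f_0$ over $I$ gives (3). ∎

By the same final argument, (3) holds for $Y\sim N(0,1)$ with $(e,f_0)$ replaced by $(z_{\alpha/2},\phi(z_{\alpha/2}))$.

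## B Proof of Theorem 1

**(1) A convex bound.** Along the test trajectory, telescoping gives
$$G-\hat v(S_0)=\sum_t\gamma^t\delta_t+\sum_t\gamma^t\{\hat Q(S_t,A_t)-\hat v(S_t)\}.$$
The last sum has martingale increments, so its $L^2$ norm is at most $b'\sqrt H$.

Let $F$ be the distribution function of a block score under $\pi$ started from $P_0$. By (1), the law of the score of each test block is at most $C$ times this law. Put $Y=(1-\gamma^k)|G-\hat v(S_0)|$. The block weights $(1-\gamma^k)\gamma^{jk}$ sum to one, so Jensen's inequality gives
$$\mathbb E(Y-x)_+\le C\int_x^{bk}(1-F(y))\,dy+(1-\gamma^k)b'\sqrt H.\tag{4}$$

**(2) Estimation error.** A change of measure gives
$$F-\Pr\nolimits_\pi\Big(\prod_{t<k}\rho_t>K\Big)\le\mathbb E\hat F\le F.\tag{5}$$
Let $\Delta=\sup_y|\hat F(y)-\mathbb E\hat F(y)|$. Symmetrize, order the scores, and apply Doob's $L^2$ inequality to the Rademacher partial sums. Since $\mathbb E\omega_i^2\le K$, this yields
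$$\mathbb E\Delta\le4\sqrt{K/N}=4\eta^2/\sqrt k.\tag{6}$$

**(3) Coverage.** Condition on the data $\mathcal D$ and integrate over $U$. By (4) and the inequality $1-F\le(1-\hat F)_++\Delta$,
$$\Pr(G\notin\hat I\mid\mathcal D)\le\frac{\mathbb E[(Y-\hat x)_+\mid\mathcal D]}{\hat\lambda(\hat x)}\le\frac{\alpha}{1+4\eta}\Big(1+\frac{\sqrt k\,\Delta}{\eta}\Big).$$
By (6), the expectation of the right side is at most $\alpha$. ∎

## C Proof of Theorem 2

Let $P_T$ denote the window law under $M$.

**(1) Lower bound.** Take a valid procedure, and let $I(s)$ be its output at $s$ on an independent dataset from $M$. It suffices to show that $I(S_0)$ has coverage at least $1-\alpha$ under each $Q\in\mathcal Q$.

Fix $\delta>0$, and partition $[0,1]$ into finitely many intervals of length at most $\delta/(2H)$. Take nested finite partitions $\mathcal P_n$ of $\mathcal S$ with mesh tending to zero. Draw a path from $Q$, and use as a seed the parts containing its states and rewards.

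Draw each $\tilde S_t$ independently from $P_0$ conditioned on its prescribed part. Draw $\tilde R_t$ from $P(dr\mid\tilde S_t,\tilde S_{t+1})$ conditioned on its prescribed interval, using a fixed point of that interval if its probability is zero. This process is stationary and diffuse, and its return satisfies $|\tilde G-G|\le\delta/2$.

Under $P_T$, the states and reward intervals have a joint density with respect to $P_0^{\otimes(T+1)}$ times counting measure. Under the new process, their density is the average of this one over products of parts of $\mathcal P_n$. The conditional laws of the rewards agree. By martingale convergence, the new window law tends to $P_T$ in total variation.

Define
$$c(s,y)=\mathbb E\min\{1,(2-{\rm dist}(y,I(s))/\delta)_+\}.$$
Lemma 3 with $f=1$ and tolerance $\delta/2$ gives $\liminf_n\mathbb Ec(\tilde S_0,G)\ge1-\alpha$.

The map $s\mapsto c(s,\cdot)$ is bounded and measurable into the separable Banach space of continuous functions on $[0,H]$. Its conditional expectations given $\mathcal P_n$ converge to it in $L^1(P_0)$. The states $\tilde S_0$ and $S_0$ lie in the same part and both have law $P_0$. Hence $\mathbb E_Qc(S_0,G)\ge1-\alpha$. Letting $\delta\to0$ proves the claim, because the intervals are closed.

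**(2) Upper bound.** Let $I$ be feasible in the definition of $L^\sharp(M)$, and fix $\delta\in(0,1)$. Form $I'$ by widening $I$ by $\delta$ on each side and then replacing it by $[0,H]$ with probability $\delta$. Now put
$$c(s,y)=\delta+(1-\delta)\,\mathbb E(1-{\rm dist}(y,I(s))/\delta)_+,\qquad\theta=\alpha\delta/8.$$
Then $c(s,y)\le\Pr(y\in I'(s))$ for $y\in[0,H]$, and $\mathbb E_Q[1-c(S_0,G)]\le\alpha-8\theta$ for all $Q\in\mathcal Q$. Choose a jointly continuous $\tilde c$ such that ${\rm err}(s)=\sup_y|c(s,y)-\tilde c(s,y)|$ has $P_0$-mean at most $\theta$.

The set of all stationary laws is convex and weakly compact, and $G$ is a continuous function of the path. For a stationary law $Q$ and a continuous function $\psi$ of one window, consider
$$\mathbb E_Q[1-\tilde c(S_0,G)-\psi]+\mathbb E_{P_T}\psi.$$
This expression is affine and continuous in each argument, so Sion's theorem [19] allows us to exchange $\sup_Q$ and $\inf_\psi$. The infimum over $\psi$ is $-\infty$ unless $Q\in\mathcal Q$. The common value is therefore at most $\alpha-7\theta$.

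After adding a constant to a near minimizer, we obtain $\psi$ with $\mathbb E_{P_T}\psi\le\alpha-6\theta$ and $\mathbb E_Q[1-\tilde c]\le\mathbb E_Q\psi$ for every stationary $Q$. Put $\psi'=\psi+{\rm err}(S_0)$. In every environment of $\mathcal M_1$, the miscoverage of $I'$ is at most $\mathbb E\psi'$. At $M$, this mean is at most $\alpha-5\theta$.

Output $I'(S_{\rm test})$ if the sample mean of $\psi'$ is at most $\alpha-\theta$, and output $[0,H]$ otherwise. If $\mathbb E\psi'\le\alpha$, both outputs have the required coverage. If $\mathbb E\psi'>\alpha$, Hoeffding's inequality shows that the first output is used with probability at most $\alpha$, uniformly for large $N$. The procedure is therefore valid.

At $M$, it uses $I'$ with probability tending to one. Thus $\limsup_NL^*(M)\le\mathbb E|I|+\delta(2+H)$. Let $\delta\to0$ and minimize over $I$. ∎

## D Proofs of Theorems 3 and 4 and Corollary 1

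On-policy, put $m=T$ and $D=0$. Throughout, $m\to\infty$ and $m/H$ is bounded.

### D.1 Upper Bounds

The stated choices give $k\sim m$ and $\eta\to0$. On-policy, the weights are never truncated. Off-policy, $\log K-kD\ge Dm^{7/8}-2\log m$. The variable $\log\rho$ has bounded conditional second moment under $\pi$, because $\rho\log^2\rho$ is bounded. Lemma 1 and Chebyshev's inequality therefore bound the probability in (5) by $O(m^{-3/4})=o(k^{-1/2})$.

By Lemma 1, an accurate model has the form $\hat Q=\bar rH+q+c+\chi$, with $c$ and $\chi$ satisfying the same bounds as in the definition. In particular, $b$ and $b'$ are bounded. With $\bar\chi=\sum_a\pi\chi$,
$$\delta_t=\zeta_t-(1-\gamma)\{c+h(S_{t+1})\}+\{\gamma\bar\chi(S_{t+1})-\bar\chi(S_t)\}-\{\chi(S_t,A_t)-\bar\chi(S_t)\}.$$
In $\sum_{t<k}\gamma^t\delta_t$, the second term contributes $o(\sqrt k)$, and the third telescopes to $O(1)$. The fourth vanishes on-policy. Off-policy, it gives a martingale of $L^2$ norm $o(\sqrt k)$.

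Let $s_k^2=\sigma^2\sum_{t<k}\gamma^{2t}\asymp k$. By Lemma 1, the conditional variances of $\gamma^t\zeta_t$ sum to $s_k^2+O_P(\sqrt k)$. The martingale central limit theorem and boundedness in $L^2$ give
$$s_k^{-1}\,\mathbb E_\pi(V-zs_k)_+\to\mathbb E(|Z|-z)_+=\frac{2\alpha}{C}(e-z).$$
Also, $(1-\gamma^k)b'\sqrt H=o(\sqrt k)$, since either $b'=0$ or $k=o(H)$. Together with (5) and (6), this gives $\mathbb E\hat\lambda(zs_k)\le\{2(e-z)+o(1)\}s_k$. By the definition of $\hat x$,
$$\mathbb E|\hat I|\le\frac{2\{zs_k+\mathbb E\hat\lambda(zs_k)/2\}}{1-\gamma^k}\le(2e+o(1))\Sigma_k=(2e+o(1))\Sigma_m.$$

### D.2 Lower Bounds

**Main idea.** We drive the noise of $M$ by Gaussian variables that are independent within every short window but share a long-run drift. The dependence is suspended whenever recent actions are unlikely under $\pi$. Lemma 3 then transfers the construction to Markov environments.

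**(1) Construction.** Fix $\varepsilon\in(0,1/2)$ and an integer $J\ge2$. Put
$$g=\Big\lceil\frac{(1+3\varepsilon)m}{J-1}\Big\rceil,\qquad\theta=\sigma^2g.$$
Take a label $X$ and a sequence $W=(W_j)_{j\ge0}$ that is stationary given $X$. We require any $J$ consecutive terms of $W$ to be unconditionally independent standard normals. Step (4) gives two choices.

Divide time into cells $j=0,1,\dots$, and start from $S_0\sim\kappa$. Cell $j$ proceeds as follows.

- *Input.* The cell is *live* if none of the preceding $J-1$ cells is flagged. Take $W_j$ if it is live, and a fresh standard normal otherwise. Find which of $\lceil\sqrt g\rceil$ intervals of equal normal probability contains this number. Draw $\tilde W_j$ from the normal law conditioned on that interval.
- *Active phase.* With a fresh Brownian motion $B^\circ_j$, define
$$B_j(t)=B^\circ_j(t)+\frac{t\wedge\theta}{\theta}\{\sqrt\theta\,\tilde W_j-B_j^\circ(\theta)\}.$$
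Generate $g$ transitions from $B_j$ as in Lemma 2. We have $B_j(\theta)=\sqrt\theta\,\tilde W_j$, and $B_j$ is a Brownian motion whenever its input is standard normal.
- *Flag.* Call the cell *atypical* if the sum of $\log\rho$ over its active steps is less than $(1-\varepsilon)gD$. Flag every atypical cell, and flag other cells with the probability given below.
- *Reset phase.* At each step, toss a fresh coin with success probability $\beta$. On failure, draw $S'$ from $\{P(S'\in\cdot\mid s,a)-\beta\kappa\}/(1-\beta)$. On success, draw $S'\sim\kappa$ and end the cell. In both cases, draw $R$ from $P(dr\mid s,a,S')$.

Consider an active phase run under $\pi$ from $\kappa$ with standard normal input. By Lemma 1, it is atypical with probability $\bar a=O(1/g)$. On-policy, $\bar a=0$. Given that its input lies in the interval $I$, this probability is some number
$$a(I)\le p_g:=\lceil\sqrt g\rceil\,\bar a\to0.$$
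We flag a cell that is not atypical with probability $\{p_g-a(I)\}/\{1-a(I)\}$. Under $\pi$, the total flag probability is then $p_g$ for every input interval.

Each cell starts from a fresh draw from $\kappa$. Induction on $j$ therefore gives the following property.

> (∗) Under $\pi$, the flags of cells $0,\dots,j-1$ and the first state of cell $j$ are mutually independent. They are jointly independent of $X$, $W$ and the reset coins.

The seed consists of all the random variables above except $S_0$, the candidate pairs of Lemma 2, and the states and rewards of reset phases. The process is diffuse by Condition 2(ii) and Lemma 2.

**(2) The data look like data from $M$.** Fix $u$ and $j$. Condition on cell $j$ starting at a time $t_0\le u$, and on the earlier flags. Temporarily modify the process so that no cell with index at least $j+J$ is live.

By (∗), the variables $W_j,\dots,W_{j+J-1}$ remain independent standard normals, independent of $S_{t_0}$. The history from $t_0$ to the start of cell $i$ depends on $W$ only through $W_j,\dots,W_{i-1}$. Whether cell $i$ is live is determined before it starts. Thus every input from cell $j$ onward is standard normal given this history, and every $B_i$ is a Brownian motion independent of it.

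Apply Lemma 2 and the strong Markov property to the active steps, and average over the fresh coin in the reset steps. Each transition from time $t_0$ on has conditional law $P(\cdot\mid S_t,A_t)$, given the visible history since $t_0$ and the coins already tossed. This holds whether $\pi$ or $\pi_b$ is followed after time $u$.

The event that step $u$ belongs to cell $j$ is determined by coins tossed before that step. Summing over $j$ and $t_0$, we conclude that the modified record is exactly a trajectory of $M$ started from $S_u$. Applying the same conclusion to one step under $\pi$ shows by induction that $S_u\sim\kappa P_\pi^u$. For uniform $u$, this law is within $1/(\beta\Lambda)$ of $\mu$ in total variation.

It remains to remove the modification.

- If $m=T$, then $(J-1)g\ge T$, so the record never reaches cell $j+J$.
- If $m=(\log N)/D$, a live cell with index at least $j+J$ requires $J-1$ consecutive unflagged cells run entirely under $\pi_b$. The product of $\rho$ over their active steps has mean one, but must be at least $\exp\{(J-1)(1-\varepsilon)gD\}$. By Markov's inequality, the modification affects one of the $N$ records with probability at most $NT\,N^{-(1-\varepsilon)(1+3\varepsilon)}$. This tends to zero because $\log T=o(\log N)$.

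Thus, after letting $\Lambda\to\infty$, the dataset of Lemma 3 is within $o(1)$ in total variation of a dataset from $M$.

**(3) The return follows $W$.** Follow $\pi$ throughout, and let $j$ be the cell containing step $u$. Put $W_i'=W_{j+i}$. The coins are independent of $(X,W)$, so $(X,W')$ has the law of $(X,W)$. By (∗), $S_u$ is a function of $W_0'$ and of variables independent of $(X,W')$.

We claim that, uniformly in $u$,
$$\mathbb E\Big|G-\bar rH-\sigma\sqrt g\sum_{i\ge1}\gamma^{ig}W_i'\Big|\le\{c_1J^{-1/2}+o(1)\}\Sigma_m,\tag{7}$$
where $c_1$ does not depend on $J$ or $\varepsilon$.

Use the identity
$$R_t=\bar r+\zeta_t+\{q(S_t,A_t)-h(S_t)\}+h(S_t)-h(S_{t+1}).$$
The discounted sum of the last difference is $O(1)$. The term in braces vanishes on-policy. Off-policy, it gives a martingale of norm $O(\sqrt H)=o(\Sigma_m)$.

It remains to treat $\sum_t\gamma^t\zeta_{u+t}$. Given the coins, each active phase is marginally a trajectory of $M$ started from $\kappa$, by (∗). The remainder of cell $j$ therefore contributes $O(\sqrt g)$ in $L^1$. For each later cell, we have four estimates.

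- Its active noise sums to $B(\tau_g)$, where $\tau_g$ is the elapsed Brownian time. Lemmas 1 and 2 give $\mathbb E\{B(\tau_g)-B(\theta)\}^2=\mathbb E|\tau_g-\theta|=O(\sqrt g)$.
- Ignoring discounting within its active phase costs $O(g^{3/2}/H)$ in $L^2$.
- Its input differs from the corresponding term of $W$ by $o(1)$ in $L^1$. Indeed, the cell is live with probability at least $1-Jp_g$, and the normal probabilities of the input intervals tend to zero.
- Its reset phase contributes $O(1)$ in $L^1$.

Let $t_i$ be the time from $u$ to the start of cell $j+i$. Then $t_i\ge(i-1)g$ and $\mathbb E|t_i-ig|\le g+i/\beta$. Hence
$$\mathbb E|\gamma^{t_i}-\gamma^{ig}|\le\gamma^{(i-1)g}(g+i/\beta)/H,$$
and $t_i$ is independent of $W'$. We also have $\sum_i\gamma^{(i-1)g}=O(H/g)$ and $\sum_ii\gamma^{(i-1)g}=O(H^2/g^2)$. All the errors therefore total $O(\sqrt g)+o(H/\sqrt g)$. Since $g\asymp m/J$, $m=O(H)$ and $\Sigma_m\ge\sigma H/\sqrt{2m}$, this proves (7).

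**(4) Two choices of $W$.** Fix $\delta>0$. In each case below, we take $\varepsilon$ small and $J$ large. We then find a variable $Y$ in the test run such that the following hold far enough along the sequence $(H,T,N)$, for all sufficiently large $\Lambda$.

- (P1) $\mathbb E|G-\bar rH-\Sigma_mY|\le\delta^2\Sigma_m$.
- (P2) The law of $(\mathcal D,S_{\rm test},Y)$ is within $\delta$, in total variation, of the product of the law of $(\mathcal D,S_{\rm test})$ under $M$ and the law of $Y$.

**(4.1) Periodic noise, on-policy.** Let $W$ repeat $J$ independent normals periodically, and take $f=1$. Then
$$\sigma\sqrt g\sum_{i\ge1}\gamma^{ig}W_i'=\frac{\sigma\sqrt g}{1-\gamma^{Jg}}\sum_{i=1}^J\gamma^{ig}W_i'.$$
The term $i=J$ has norm $O(\Sigma_m/\sqrt J)$. The sum of the other terms is Gaussian and independent of $S_u$. A Riemann sum shows that its variance is $\{1+O(\varepsilon+1/J)+o(1)\}\Sigma_m^2$.

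Let $Y\sim N(0,1)$ be this sum, standardized. Then (7) gives (P1), and step (2) gives (P2).

**(4.2) Least favorable noise, for $m=o(H)$.** Draw independent standard normals $W_0,\dots,W_{J-1}$, and put $Z=J^{-1/2}\sum_{i<J}W_i$. Construct $X^\circ$ from $Z$ by Lemma 4. Let $X=X^\circ$ with probability $1-\varepsilon$, and let $X$ be an independent copy of $X^\circ$ otherwise.

Given $X=x$, the law $\mu_x$ of $(W_0,\dots,W_{J-1})$ is exchangeable. Each coordinate has mean $(1-\varepsilon)x/\sqrt J$, and $\mu_x$ dominates $\varepsilon$ times the standard Gaussian law. Its first and last $J-1$ coordinates have the same law. It therefore extends to a stationary Markov sequence of order $J-1$ whose every $J$-window has law $\mu_x$. Averaging over $X$ makes every such window standard Gaussian, as required.

For almost every $x$, this sequence is ergodic. Indeed, an invariant event of a stationary Markov chain corresponds to a set $A$ of states satisfying
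$$1_A(W_0,\dots,W_{J-2})=1_A(W_1,\dots,W_{J-1})\qquad\mu_x\text{-almost surely}.$$
By domination, this identity also holds for independent normals. Their ergodicity makes $A$ Lebesgue null or conull. The $(J-1)$-dimensional marginal of $\mu_x$ is a mixture, over $Z$, of nondegenerate Gaussian laws. It therefore gives $A$ probability zero or one.

Since $g/H\to0$, the mean ergodic theorem gives
$$(1-\gamma^g)\sum_{i\ge1}\gamma^{ig}W_i'\to(1-\varepsilon)X/\sqrt J\quad\text{in }L^1.$$
Together with (7), this shows that the $L^1$ distance between $(G-\bar rH)/\Sigma_m$ and $X$ is $O(\varepsilon+J^{-1/2})+o(1)$. Reweight the test seed by the function $f(X)$ of Lemma 4, and put $Y=X$. Reweighting multiplies this distance by at most $C$, which proves (P1).

Before reweighting, data processing bounds the total variation distance of $(X,S_u)$ from independence by that of $(Z,W_0)$. The latter pair is Gaussian with correlation $J^{-1/2}$, so this distance tends to zero as $J\to\infty$. Reweighting changes the bound by at most a constant factor depending on $C$. With step (2), this proves (P2).

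**(5) Conclusion.** Let a procedure have worst-case coverage $c_*$. Apply Lemma 3 with tolerance $\delta\Sigma_m$, then Markov's inequality with (P1), and then (P2). We obtain
$$c_*\le3\delta+\Pr\{{\rm dist}(\bar rH+\Sigma_mY,\hat I)\le2\delta\Sigma_m\},\tag{8}$$
where $\hat I$ is now computed under $M$ and is independent of $Y$.

For a valid procedure and the choice (4.2), inequalities (3) and (8) give
$$1-\alpha\le3\delta+1-\alpha+f_0\Big(\frac{\mathbb E_M|\hat I|}{\Sigma_m}+4\delta-2e\Big).$$
The construction does not depend on the procedure, and $\delta$ is arbitrary. Hence $\liminf L^*(M)/\Sigma_m\ge2e$ when $m=o(H)$ and (2) holds. The choice (4.1) and the Gaussian version of (3) similarly give $\liminf L^*(M)/\Sigma_T\ge2z_{\alpha/2}$. Combined with Section D.1, this proves Theorems 3 and 4.

For Corollary 1, use (4.2) with $C=1$. If $|\hat I|=o_P(\Sigma_m)$, then (8) and the bounded density of $Y$ give $\limsup c_*=O(\delta)$. Letting $\delta\to0$ completes the proof. ∎
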